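# Layerwise Clustering Learns Almost Every Deep Discrete Convolutional Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz train a deep convolutional network one layer at a time, alternating gradient steps on a two-layer network with clustering. Their proof needs data generated along a tree, so that patches never overlap, and so do its successors. We remove the tree. The labels come from a convolutional network of any depth, with overlapping windows and lookup-table filters over $q$ symbols. We prove that once $q$ is polylogarithmic in the image size, layerwise clustering learns almost every such network exactly, from images and labels alone. The images may be non-uniform and locally correlated. For larger alphabets, the method learns almost every circuit on an unknown expanding wiring, and recovers the wiring too. For depth $k$ and window size $s$, the sample size is $q^{(s-1)k(1+o(1))}$. We show that statistical query algorithms cannot improve this exponent.

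## 1 Introduction

Guarantees for learning networks from labeled examples usually come at one of three prices. Some require a tree, in which each hidden feature is used only once. Some let filters overlap, but stop at one hidden layer. Others allow both depth and reuse of features, but rely on intermediate labels or on a target with sizeable low-order terms.

The algorithm of Malach and Shalev-Shwartz [1] shows this gap clearly. It embeds each patch according to its correlation with the label, clusters the embeddings, and repeats. Its analysis rests on an identity: in a tree, the label is independent of a patch given the patch's class, so patches of one class receive the same gradient. Its experiments use overlapping windows, where this identity is false. The authors suggest that the mechanism may nevertheless survive outside their model.

This is not a matter of continuity. The correlation between a patch and the label is exponentially small in the depth. With overlap, a patch also affects the label through its neighbors, along exponentially many routes that bypass its class.

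We prove that the mechanism survives, in three respects.

First, the algorithm learns almost every discrete convolutional network with zero error (Theorem 2). We assume no generative hierarchy and no lower bound on correlations. With logarithmically many label classes, the running time at each fixed depth is polynomial in the size of the network. At logarithmic depth, with $n$ pixels and a polylogarithmic alphabet, it is $n^{O(\log\log n)}$, even for binary labels.

Second, convolution is not essential. For any layered wiring with a mild expansion property, the algorithm recovers the gates and the wires of almost every circuit (Theorem 3).

Third, these targets have no shallow shortcut, and the exponent of the sample size is optimal among statistical query algorithms (Theorem 4 and Proposition 5).

## 2 Related Work

We follow the three groups above.

**Trees.** The model of [1] builds on Mossel [2], and [3] treats tree-structured Boolean circuits. Cagnetta et al. [4] drew the rules at random, which gives the Random Hierarchy Model. From experiments and a signal-to-noise calculation they predicted a sample complexity that, in our notation and with $q$ labels, is $qd^k$, where $d$ is the number of patches per class. The closest result to ours is by Ren, Dandi, Krzakala and Lee [5], who prove that layerwise training learns that model from $d^{(1+o(1))k}$ examples. Their proof uses conditional independence in the tree. The models of [6, 7] also have disjoint receptive fields.

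**Overlap in one layer.** Brutzkus and Globerson [8] show that overlap can create bad local minima. Goel, Klivans and Meka [9] learn one convolutional layer with overlapping patches.

**Depth with additional signal.** Daniely [10] uses intermediate labels. The targets of Allen-Zhu and Li [11] and of Ren, Wang and Lee [12] contain their lower-level features as additive terms. Arora et al. [13] learn random sparse generative networks from correlations among the inputs. In our setting the inputs may be uniform, and the total low-degree weight of the label vanishes.

Random targets have been studied for decision trees [14] and for real-valued networks. Daniely, Srebro and Vardi [15] learn the latter to constant accuracy by polynomial approximation. Das et al. [16] prove statistical query lower bounds, exponential in depth, for random sign networks. We know of no earlier exact learning guarantee for typical lookup-table networks of unbounded depth with overlapping windows.

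Three ideas in our proof have older sources. Removing one layer by detecting a small bias is the strategy of linear cryptanalysis [17]. That a random table flattens a high-entropy input is the idea of the leftover hash lemma [18]. That it preserves the norm of a flat vector is the idea of feature hashing [19].

## 3 The Model

### 3.1 Formal Description

A network has layers $V_0,\dots,V_k$, where $k\ge2$. The layer $V_0$ consists of $n$ pixels, and $V_k=\{o\}$ is the output. Each gate $u\in V_\ell$, $\ell\geq 1$, reads a *window* $W(u)$, an ordered tuple of $s\ge3$ distinct nodes of $V_{\ell-1}$. Every node other than $o$ lies in some window. We write $W(U)$ for the union of the windows of $U$.

Each hidden gate has a table $g_u:[q]^s\to[q]$. The output has a table $g_o:[q]^s\to[r]$, where $2\le r\le q$. On an image $x\in[q]^{V_0}$, set
$$h_{V_0}=x,\qquad h_u=g_u(h_{W(u)}),\qquad y=F(x)=h_o .$$
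All table entries are independent and uniform, apart from the sharing specified below. "Almost every" refers to this distribution. A class has $d:=q^{s-1}$ patches on average.

Let $P(u)$ be the number of paths from $u$ to $o$, and let $P(A)=\sum_{u\in A}P(u)$. Then $|V_\ell|\le P(V_\ell)=s^{k-\ell}$. We consider two settings.

**Setting A (convolution).** Each layer is a square in $\mathbb Z^2$, and $W(u)=tu+\{0,\dots,w-1\}^2$. The stride satisfies $2\le t\le w$, and $s=w^2$. All gates of a layer share one table.

**Setting B (general wiring).** Each gate has its own table. For some $\epsilon\in(0,1]$, every nonempty set $U$ of gates in one layer satisfies
$$|W(U)|\ge s+(1+\epsilon)(|U|-1).\tag{1}$$

Setting A satisfies (1) with $\epsilon=1$. Indeed, in raster order, the last $t\times t$ corner of a window meets no earlier window.

A *group* is the set of gates that use one table. It is a layer in Setting A and a single gate in Setting B.

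### 3.2 Examples

On one-hot inputs, a table is exactly one Conv–ReLU–Conv$(1\times1)$ block. The channel for a patch $z$ computes $\mathrm{ReLU}(\sum_{i=1}^s\mathbb 1[x_i=z_i]-s+1)$, and the $1\times1$ convolution sends it to the class of $z$.

With $t=w$ and uniform pixels, the network is a tree. Read from the top, it is a hierarchical generative model in which class $a$ generates a patch from $g^{-1}(a)$.

With $w=4$ and $t=2$, each interior node lies in four windows. This is the geometry of a $3\times3$ convolution followed by $2\times2$ pooling, as in the experiments of [1].

## 4 Algorithm

We use the three building blocks of [1], with three changes. We initialize at zero, we center the labels, and we cluster the embedded vectors before assembling them into larger patches.

The sample is $(x_i,y_i)_{i\le N}$. Let $e_y$ be a standard basis vector, and let $\bar y=\frac1N\sum_i e_{y_i}$. For $s$ nodes $S$ in one layer and a patch $z$, let $\hat\alpha_S(z)$ be the empirical frequency of $h_S=z$, and put
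$$\hat c_S(z)=\frac1N\sum_i\mathbb 1[h_S(x_i)=z]\,(e_{y_i}-\bar y).$$
The algorithm evaluates these quantities on the layer that it has already learned.

### 4.1 Two-Layer Network

For a group $G$, give each patch $z$ a trainable vector $\mathbf v_z\in\mathbb R^D$, initially zero. This is a $1\times1$ convolution on one-hot patches. Add a frozen linear readout with standard Gaussian matrices $O_u\in\mathbb R^{D\times r}$:
$$\mathcal N(x)=\sum_{u\in G}O_u^\top\mathbf v_{h_{W(u)}(x)} .$$
Run gradient descent on the linear loss $-\frac1N\sum_i\langle e_{y_i}-\bar y,\mathcal N(x_i)\rangle$. The gradient is constant. After any positive number of steps,
$$\mathbf v_z\text{ is a positive multiple of }\sum_{u\in G}O_u\,\hat c_{W(u)}(z).\tag{2}$$

### 4.2 Clustering

Join two patches when the cosine of their vectors exceeds $1/2$. The learned table maps each patch to its connected component.

### 4.3 Classification

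At a layer $\ell_*$ near the top, specified in Section 5.1, store the label of every pattern seen in the sample.

### 4.4 Complete Algorithm

> **Algorithm 1.** For $\ell=1,\dots,\ell_*$:
>
> 1. If the wiring is unknown, test each set $S$ of $s$ nodes of layer $\ell-1$. Pick any patch $z$, and declare $S$ a window if $\|\hat c_S(z)\|\ge\frac14 d^{-(k-\ell)/2}\,\hat\alpha_S(z)$.
> 2. For each group, train the two-layer network, discard the readout, and cluster.
> 3. Apply the learned tables to the sample to obtain layer $\ell$.
>
> Fit the classifier on layer $\ell_*$ and return the resulting network.

## 5 Theoretical Analysis

We first list the assumptions. We then describe what one round learns, chain the rounds, and give the lower bounds.

### 5.1 Assumptions

**Images.** For some $K\ge1$, every set $A$ of pixels and every pattern $z$ satisfy
$$(Kq)^{-|A|}\le\Pr[x_A=z]\le(K/q)^{|A|}.$$
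This holds if each pixel, given all the others, has probabilities within a factor $K$ of uniform. The law of the whole image may still be very far from uniform. In Setting A we also assume that the law is stationary, and that sets of pixels at $\ell_\infty$-distance greater than $\rho$ are independent, for an integer $\rho\geq0$.

**Alphabet.** Fix $\delta\in(0,1/4)$. For a sufficiently large $C=C(s,\epsilon)$, we assume $q\ge M^C$, where
$$M=K(\rho+1)\,k\log(1/\delta)\ \text{ in Setting A},\qquad M=K s^k\log(1/\delta)\ \text{ in Setting B}.$$
In Setting A we have $k=O(\log n)$, so polylogarithmic alphabets are allowed.

**Labels.** Let $C_0$ be a sufficiently large absolute constant.

- In Setting A, any $r\ge2$ is allowed. Put $\Delta=\log(qk/\delta)$. Let $j_0$ be the least $j\ge1$ with $r2^j\ge C_0\Delta$, and let $\ell_*=\max(k-j_0,0)$.
- In Setting B, put $\Delta=\log(qs^k/\delta)$, assume $r\ge C_0\Delta$, and let $\ell_*=k-1$.

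Write $m=|V_{\ell_*}|$. If $r\ge C_0\Delta$, then $\ell_*=k-1$ and $m=s$. In all cases $m\le(C_0\Delta)^{\log_2s}$. We take $D=\lceil C_0\log(s^kq^s/\delta)\rceil$.

### 5.2 Two-Layer Algorithm

The *signature* of a patch $z$ on $S$ is
$$\sigma_S(z)=\mathbb E[e_y\mid h_S=z]-\mathbb E[e_y].$$
For a group $G$ in layer $\ell$, put
$$\sigma_G(z)=(\sigma_{W(u)}(z))_{u\in G},\qquad\Gamma_G^2=(1-1/r)\,d^{-(k-\ell)}P(G).$$
By (2), gradient descent computes a random projection of an estimate of $\sigma_G(z)$, up to scale. The next theorem says that signatures of one class are nearly equal, and signatures of different classes are nearly orthogonal.

**Theorem 1.** *Under the assumptions of Section 5.1, the following hold with probability at least $1-\delta/2$ over the tables.*

1. *If $A\subseteq V_\ell$, $\ell<k$ and $|A|\le m$, every pattern on $A$ has probability at least $\frac12(Kq)^{-|A|}$.*
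2. *For every group $G$ in layers $1,\dots,\ell_*$, with table $g$, and all patches $z,z'$,*
$$\Big|\langle\sigma_G(z),\sigma_G(z')\rangle-\Gamma_G^2\,\mathbb 1[g(z)=g(z')]\Big|\le0.02\,\Gamma_G^2 .$$
3. *In Setting B, let $1\le\ell<k$. If an $s$-set $S\subseteq V_{\ell-1}$ is not a window, then $\|\sigma_S(z)\|\le0.01\,d^{-(k-\ell)/2}$ for all $z$.*

The proof is in Appendix A. Its outline is as follows. Conditioning on a patch perturbs the law of the next layer by a signed measure. We split this measure into its one-node marginals and its interactions, and follow both upward.

A random table acts on the marginals as a near-isometry scaled by $d^{-1/2}$. An interaction among a set $U$ of gates is damped by a further factor of about $q^{-\epsilon(|U|-1)/2}$, because $U$ reads many more symbols than it writes. Overlap creates new interactions in every layer, but they stay small *relative to the signal*. The evolution is therefore essentially linear in the marginals. At the start, the only large marginal is the indicator of the patch's class.

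### 5.3 Full Network Training

Both theorems in this section use the assumptions of Section 5.1. Probabilities are over the tables, the sample and the readouts.

**Theorem 2 (convolutional networks).** *In Setting A, suppose that*
$$N\ge C_0\log(s^kq^m/\delta)\Big[(Kq)^s\,|V_1|\,(d/s)^{k-1}+(Kq)^m\Big].$$
*Algorithm 1 runs in time polynomial in $N$. With probability at least $1-\delta$, it recovers layers $1,\dots,\ell_*$ up to renaming of symbols, and its output equals $F$ on every image.*

For a tree with uniform pixels and $r=q$, the bound is $qd^k$ times a logarithm. This is the law predicted in [4]. In general $|V_1|=\Theta(t^{2k})$ for fixed $w$, so the first term gains a factor of order $(t/w)^{2k}$. For a given window size, overlap thus improves the bound exponentially in the depth.

**Theorem 3 (unknown wiring).** *In Setting B, suppose that $N\ge C_0\,s\Delta\,(Kq)^sd^{k-1}$. Algorithm 1, which is not given the wiring, runs in time polynomial in $N$. With probability at least $1-\delta$, it recovers the wiring and all tables, up to renaming nodes and symbols and reordering windows. Its output equals $F$ on every input.*

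Both proofs are in Appendix B.

### 5.4 Lower Bounds

A statistical query algorithm [20] submits functions $\chi(x,y)\in[-1,1]$ and receives $\mathbb E\chi(x,F(x))$ up to a tolerance $\tau$. This model covers end-to-end training of any architecture with bounded gradients known to accuracy $\tau$. As usual, $\tau^{-2}$ plays the role of the sample size.

**Theorem 4.** *In either setting, suppose that $q\ge(rM)^C$. Consider an algorithm that knows the wiring and the image law, and makes at most $1/\delta$ queries of tolerance $\tau=(s/d)^{k/2}$. There is a valid oracle for which, with probability at least $1-\delta$, the algorithm's hypothesis has accuracy at most $1/r+1/q$.*

Only $\log(1/\delta)$ enters $M$, so the number of queries may be exponential in a power of $q$. Let $k\to\infty$ with $s$ and $\delta$ fixed and $m=o(k)$. The last condition holds whenever $r\ge C_0\Delta$ or $q=\mathrm{poly}(k)$. Then $\tau^{-2}$ and the sample sizes in Theorems 2 and 3 are all $d^{(1+o(1))k}$.

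**Proposition 5.** *For uniform pixels, project $e_{F(x)}-\frac1r\mathbf 1$ onto the span of all functions that depend on at most $n/2$ pixels. The expected squared $L^2$ norm of this projection is at most $2k/q$.*

Both proofs are in Appendix C.

## 6 Limitations

The results concern typical tables. Some restriction of this kind is needed, since a tree of additions modulo $q$ has zero signatures below the top on uniform pixels. Our images give positive probability to every patch, so we do not cover the sparse generative models that [1, 5] also allow. Theorem 2 does not cover stride one or constant alphabets. We report no experiments.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

Call a quantity *tame* if it is at most $(M\log q)^{O(1)}$, with an exponent depending only on $s$ and $\epsilon$. We take $C$ so large that each of the finitely many tame expressions below is at most $q^{\epsilon/50}$.

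Fix a tame integer $b\ge\max(m,\,2sk\log_2q)$. In Setting A we also require $b\ge(\rho'\lceil2\log_2q\rceil)^2$, where $\rho'=w+\rho$. In Setting B we require $b\ge s^k$.

We reveal the tables layer by layer. An object is *fixed* if the layers already revealed determine it. "With high probability" (w.h.p.) means with conditional failure probability at most $e^{\text{tame}}e^{-p}$. We invoke such statements $e^{\text{tame}}$ times, and neither tame exponent involves $p$. So we can choose a tame integer $p$ for which the total failure probability is at most $\delta/4$. Put
$$J=(3K)^{2s+1},\quad L=4(2psbJ^2)^s,\quad\Theta=3L,$$
which are tame, and
$$\theta=Lq^{-\epsilon/2},\quad\eta_0=q^{-\epsilon/4},\quad\eta=q^{-\epsilon/6}.$$

Measures are viewed as vectors, $\|\cdot\|$ is the Euclidean norm, and inequalities between measures are pointwise. We write $\mathsf u$ for the uniform law and $\bar e_a=e_a-\mathsf u\in\mathbb R^q$. The law of layer $\ell$ is $\mu_\ell$. Push-forward through the next layer is $T$, and push-forward through one table is $g_*$.

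For a signed measure $\nu$, let $\nu_A$ be its marginal on $A$. Let $\nu^A$ be the result of applying $I-\frac1q\mathbf 1\mathbf 1^\top$ to every coordinate of $\nu_A$. Then $\nu^\emptyset$ is the total mass, and
$$\nu_A=\sum_{U\subseteq A}\nu^U\otimes\mathsf u_{A\setminus U}.\tag{3}$$

### A.2 One Layer Damps Interactions

**Lemma 1.** *Let $U$ be a set of gates in a hidden layer, with $1\le|U|\le b$, and let $S$ be a set of nodes in the previous layer. Suppose that $\gamma,\gamma'\ge0$ satisfy*
$$|W(R)\setminus S|\ge|R|+\gamma+\gamma'|R|\quad\text{for all nonempty }R\subseteq U.$$
*Let $\lambda$ be a fixed probability measure on $[q]^{W(U)}$ whose coordinates in $S$ are constant, and with $\lambda_A\le J^{|A|}\mathsf u_A$ for all $A\subseteq W(U)\setminus S$. If $\nu$ is fixed and $|\nu|\le H\lambda$, then w.h.p.*
$$|(T\nu)^U|\le H\,L^{|U|}q^{-(\gamma+\gamma'|U|)/2}\,\mathsf u_U .$$

*Proof.* Fix $a\in[q]^U$ and put $\zeta_u(x)=q\,\mathbb 1[g_u(x_{W(u)})=a_u]-1$. Then
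$$X:=q^{|U|}(T\nu)^U(a)=\sum_x\nu(x)\prod_{u\in U}\zeta_u(x).$$
With $x^1,\dots,x^{2p}$ drawn independently from $\lambda$,
$$\mathbb E X^{2p}\le H^{2p}\,\mathbb E_{x^1,\dots,x^{2p}}\Big|\mathbb E_g\prod_{c=1}^{2p}\prod_{u\in U}\zeta_u(x^c)\Big| .$$

Order the look-ups $(c,u)$ first by $c$ and then by $u$, using raster order in Setting A. Let $R_c$ be the set of $u$ for which an earlier look-up reads the same entry of the same table as $(c,u)$.

An entry read exactly once makes the inner expectation zero. An entry read $v\ge2$ times contributes at most $q^{v-1}$ in absolute value, since $|\zeta_u|\le q$ and $\mathbb E\zeta_u^2\le q$. So the inner expectation is at most $q^{\sum_c|R_c|}$ in absolute value. It vanishes unless $\sum_c|R_c|\ge p|U|$, and in that case at least $p$ of the sets $R_c$ are nonempty.

Fix such sets, and consider the set of cells $I=\{(c,i):i\in W(R_c)\setminus S\}$. By hypothesis,
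$$\sum_c|R_c|+p(\gamma+\gamma'|U|)\le|I|\le2ps|U| .$$
Order cells in the same way as look-ups. If these sets $R_c$ occur, every cell of $I$ holds the same symbol as an earlier cell, namely the corresponding cell of the earlier look-up. Within one copy this arises only in Setting A, where an earlier gate has an earlier node in each position of its window.

Choose such a witness for every cell of $I$. There are at most $(2psb)^{|I|}$ choices. Let $I'$ consist of $I$ and the witnesses outside $S$, so that $|I'|\le2|I|$. The symbols on $I'\setminus I$ determine those on $I$. Hence the chosen equalities have probability at most
$$q^{|I'|-|I|}(J/q)^{|I'|}\le(J^2/q)^{|I|}.$$

There are at most $2^{2p|U|}$ choices of the sets $R_c$. Summing over them gives
$$\mathbb E X^{2p}\le\Big(H\,(L/2)^{|U|}q^{-(\gamma+\gamma'|U|)/2}\Big)^{2p}.$$
Markov's inequality and a union bound over $a$ finish the proof. ∎

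**Lemma 2.** *W.h.p., every hidden layer's law $\mu=\mu_\ell$ satisfies*

- *$|\mu^U|\le\theta^{|U|}\mathsf u_U$ and $\frac12\mathsf u_U\le\mu_U\le\frac32\mathsf u_U$ for $|U|\le b$;*
- *$\mu_A\le3^{|A|}\mathsf u_A$ for all $A$.*

*Proof.* By induction, the marginals of the previous layer are at most $(3K)^{|A|}\mathsf u_A$. Apply Lemma 1 to that layer's law with $S=\emptyset$, $\gamma=0$ and $\gamma'=\epsilon$. This bounds $\mu^U$. The two-sided bound follows from (3), since $(1+\theta)^b\le3/2$. In Setting B every set has size at most $b$, and we are done.

In Setting A, a node $i\in V_\ell$ depends only on pixels in $t^\ell i+[0,(w-1)t^\ell]^2$. Thus sets of nodes at distance at least $\rho'$ depend on independent sets of pixels.

Given $A$, delete horizontal and vertical strips of width $\rho'$ and period $\rho'\lceil2\log_2q\rceil$. By averaging, some shift of the strips deletes at most $|A|/\log_2q$ nodes of $A$. The rest of $A$ splits into mutually independent pieces of size at most $b$. Therefore
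$$\mu_A(z)\le(3/2)^{|A|}\,q^{-|A|+|A|/\log_2q}=(3/q)^{|A|}.\qquad∎$$

Together with the assumption on images, this proves part 1 of Theorem 1.

### A.3 One Layer Preserves Marginals

We use the following case of Theorems 1.1 and 1.2 of Klein and Rio [21]. Let $X_i$ be independent centered Euclidean vectors with $\|X_i\|\le\kappa$. Suppose that $\sum_i\mathbb E\langle v,X_i\rangle^2\le\omega$ for all unit vectors $v$. Then $Z=\|\sum_iX_i\|$ satisfies
$$\Pr[|Z-\mathbb EZ|\ge y]\le2\exp\Big(-\frac{y^2}{2\omega+4\kappa\,\mathbb EZ+3\kappa y}\Big).$$
Put $\varsigma^2=\mathbb EZ^2$. Integrating the tail bounds $\mathrm{Var}\,Z$, and $|\varsigma-\mathbb EZ|\le\sqrt{\mathrm{Var}\,Z}$. So for $x\ge1$, with probability at least $1-2e^{-x}$,
$$|Z-\varsigma|=O\big(\sqrt{(\omega+\kappa\varsigma)x}+\kappa x\big).\tag{4}$$

Now take vectors $c_z$ with $\sum_zc_z=0$ and $\sum_z\|c_z\|^2=1$, and a uniform table $g$ with $r'$ output symbols. Then (4) applies to $Z=\|\sum_zc_z\otimes e_{g(z)}\|$, with
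$$\varsigma^2=1-\frac1{r'},\qquad\kappa=\max_z\|c_z\|,\qquad\omega=\frac1{r'}\Big\|\sum_zc_zc_z^\top\Big\|_{\rm op}.\tag{5}$$
To see this, take $X_z=c_z\otimes(e_{g(z)}-\frac1{r'}\mathbf 1)$. In particular, every fixed measure $\xi$ of mass zero satisfies $\|g_*\xi\|=O(p)\|\xi\|$ w.h.p.

A *field* on a layer is a family $f=(f_i)$ of vectors in $\mathbb R^q$, each with sum zero. For a gate $u$ of the next layer, define
$$f[u]=\sum_{i\in W(u)}f_i\otimes\mathsf u_{W(u)\setminus i},\qquad(\Lambda f)_u=(g_u)_*f[u].$$
The summands are orthogonal, so
$$\|f[u]\|^2=d^{-1}\sum_{i\in W(u)}\|f_i\|^2,\qquad\|f[u]\|_\infty\le\sqrt{s/d}\,\|f[u]\|.\tag{6}$$
For a field on a hidden layer $\ell$, put $\Phi f=(\Lambda^{k-1-\ell}f)[o]$.

**Lemma 3.** *For a fixed field $f$ on a hidden layer $\ell$, w.h.p., every hidden gate $u$ of the next layer satisfies*
$$\|(\Lambda f)_u\|^2=(1\pm q^{-1/4})\|f[u]\|^2,\qquad\|(\Lambda f)_u\|_\infty\le Lq^{-1/2}\|f[u]\|.\tag{7}$$
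*Moreover, with $\eta_1=2kq^{-1/4}$, w.h.p.*
$$\|\Phi f\|^2=(1\pm\eta_1)\,d^{-(k-\ell)}\sum_iP(i)\|f_i\|^2.\tag{8}$$

*Proof.* Normalize $\|f[u]\|=1$. The first bound follows from (4) and (5), with $\omega=1/q$ and $\kappa\le\sqrt s/q$. Each coordinate of $(\Lambda f)_u$ is a sum of independent centered terms, bounded by $\sqrt s/q$, with total variance at most $1/q$. Bernstein's inequality gives the second bound. Iterating the first bound and (6) gives (8). ∎

### A.4 Propagation to the Output

**Lemma 4.** *On a hidden layer $\ell$, fix a signed measure $\nu$, a set $B$, and a field $f$ that vanishes outside $B$. Let $\pi=\sqrt q\,\mathsf u+e_a\otimes\mathsf u$, where the second term pins one node $u_0$ to a symbol $a$. Suppose that*

- *$|\nu|\le q^{2s}\mu_\ell$ and $\nu_{V_\ell\setminus B}=0$, so that $\nu$ has mass zero;*
- *$\|f_i\|\le1$, $\|\nu_i-f_i\|\le\eta$ and $|\nu_i|\le\Theta\pi_i$ for $i\in B$;*
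- *$|\nu^U|\le\eta_0\Theta^{|U|}\pi_U$ for $2\le|U|\le b$.*

*Then w.h.p.*
$$\big\|T^{k-\ell}\nu-(g_o)_*\Phi f\big\|^2\le q^{-\epsilon/4}\,d^{-(k-\ell)}P(B).$$

*Proof.* For $u\in V_{\ell+j}$, let $\beta_u^2$ be $d^{-j}$ times the number of paths from $B$ to $u$. Put $\beta_U^2=\sum_{u\in U}\beta_u^2$. Then $\beta_{W(U)}\le\sqrt d\,\beta_U$ and $\beta_o^2=d^{-(k-\ell)}P(B)$.

At layer $\ell+j\le k-1$, write $\nu$ and $f$ for $T^j\nu$ and $\Lambda^jf$. For $j\ge1$, write $\pi$ for $\sqrt q\,\mathsf u$. With $c_j=(1+q^{-1/4})^j$, we prove by induction that
$$\|f_u\|\le c_j\beta_u,\qquad\|\nu_u-f_u\|\le(j+1)c_j\eta\beta_u,\tag{I1}$$
$$|\nu_u|\le\Theta\beta_u\pi_u,\tag{I2}$$
$$|\nu^U|\le\eta_0\Theta^{|U|}\beta_U\pi_U\quad\text{for all }|U|\ge2.\tag{I3}$$

*Automatic cases.* If $\beta_U=0$, then $h_U$ is a function of $h_{V_\ell\setminus B}$, so $\nu_U=0$. Suppose that $\beta_U>0$ and $|U|>b$. Domination is preserved by $T$, so Lemma 2 gives $|\nu_U|\le q^{2s}3^{|U|}\mathsf u_U$. Hence $|\nu^U|\le q^{2s}6^{|U|}\mathsf u_U$. This implies (I3), because $\beta_U\ge d^{-k/2}$, $\Theta\ge12$, $\eta_0\sqrt q\geq 1$ and $2^b\ge q^{2sk}$. With the hypotheses, these cases settle $j=0$.

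*A consequence of Lemma 1.* Let $U$ lie in the next hidden layer, with $1\le|U|\le b$. If $\xi$ is fixed and $|\xi|\le H\pi_{W(U)}$, then w.h.p.
$$|(T\xi)^U|\le2Hd^{-1/2}L^{|U|}q^{-\epsilon(|U|-1)/2}\,\sqrt q\,\mathsf u_U.\tag{9}$$
To prove this, split $\xi$ in proportion to the terms of $\pi$. For the uniform term, use $S=\emptyset$ and $\gamma=s-1-\epsilon$. For the pinned term, if present, use $S=\{u_0\}$ and $\gamma=s-2-\epsilon\ge0$. In both cases take $\gamma'=\epsilon$, which (1) permits.

*Interactions.* For $U\subseteq A$ we have $\pi_U\otimes\mathsf u_{A\setminus U}\le2\pi_A$. So (3), (I2) and (I3) give $|\nu_A|\le2(2\Theta)^{|A|}\beta_A\pi_A$. For $2\le|U|\le b$, apply (9) to $\nu_{W(U)}$ and use $|U|-1\ge|U|/2$:
$$|(T\nu)^U|\le4\big((2\Theta)^sLq^{-\epsilon/4}\big)^{|U|}\beta_U\sqrt q\,\mathsf u_U\le\eta_0\,\beta_U\sqrt q\,\mathsf u_U .$$
This gives (I3) in the next layer.

*Marginals.* Let $\dot\nu=(\nu_i)_i$ be the field of one-node marginals. By (3) and (I3),
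$$\nu_{W(u)}=\dot\nu[u]+\xi,\qquad|\xi|\le2\eta_0(2\Theta)^s\sqrt d\,\beta_u\,\pi_{W(u)},\tag{10}$$
where $\xi$ has mass zero. By (9), $\|(g_u)_*\xi\|_\infty\le\eta\beta_uq^{-1/2}$, and hence $\|(g_u)_*\xi\|\le\eta\beta_u$. Now
$$(T\nu)_u=(\Lambda\dot\nu)_u+(g_u)_*\xi .$$
The first bound in (7), applied to $f$ and to $\dot\nu-f$, gives (I1) in the next layer. By (I1) and (6), $\|\dot\nu[u]\|\le2\beta_u$. The second bound in (7) then gives $\|(T\nu)_u\|_\infty\le3Lq^{-1/2}\beta_u$, which is (I2).

*The output.* Apply (10) with $u=o$. Since $\|\pi_{W(o)}\|\le2d^{-1/2}$, we have $\|\xi\|\le\eta\beta_o$. By (I1) and (6), $\nu_{W(o)}$ is within $(2k+1)\eta\beta_o$ of the image under $\Phi$ of the original field. W.h.p. the table $g_o$ enlarges this difference by a factor $O(p)$. The result is at most $q^{-\epsilon/8}\beta_o$. ∎

**Corollary 1.** *Let $\nu$ be fixed on a hidden layer $\ell$ and have mass zero. Suppose that $|\nu|\le q^{2s}\mu_\ell$ and $|\nu^U|\le2L^{|U|}\mathsf u_U$ for $1\le|U|\le b$. Then w.h.p. $\|T^{k-\ell}\nu\|^2\le q^{-\epsilon/4}(s/d)^{k-\ell}$.*

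*Proof.* Apply Lemma 4 with $f=0$, $B=V_\ell$ and any pin. Its hypotheses hold because $\mathsf u\le q^{-1/2}\pi$ and $\|\nu_i\|\le2Lq^{-1/2}$. ∎

### A.5 Completing the Proof

Fix $1\le\ell<k$, an $s$-set $S\subseteq V_{\ell-1}$ and a patch $z$. Let $\lambda$ be $\mu_{\ell-1}$ conditioned on $h_S=z$, and put $\nu=T\lambda-\mu_\ell$. Then $\sigma_S(z)=T^{k-\ell}\nu$.

By part 1, $\Pr[h_S=z]\ge\frac12(Kq)^{-s}\ge q^{-2s}$, so $|\nu|\le q^{2s}\mu_\ell$. For nonempty $A$ disjoint from $S$, every value of $\lambda_A$ is at most $2(Kq)^s(3K/q)^{|A|+s}\le(J/q)^{|A|}$. Thus Lemma 1 applies to $\lambda$.

**Sets that are not windows.** Here $|W(R)\setminus S|\ge|R|$ for all $R$. For $|R|=1$ this holds because $S$ is not a window. For $|R|\ge2$ it follows from (1) and integrality. Lemma 1 with $\gamma=\gamma'=0$, together with Lemma 2, gives $|\nu^U|\le2L^{|U|}\mathsf u_U$ for $1\le|U|\le b$. Since $s^k$ is tame in Setting B, Corollary 1 proves part 3.

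**Windows.** Let $S=W(u)$ and $a=g_u(z)$. For a sum-zero vector $\phi$, let $f^{u,\phi}$ be the field equal to $\phi$ at $u$ and zero elsewhere.

If $u\notin R$, then (1) applied to $R\cup\{u\}$ gives $|W(R)\setminus S|\ge(1+\epsilon)|R|$. So for $|U|\le b$, Lemma 1 gives
$$|(T\lambda)^U|\le\theta^{|U|}\mathsf u_U\qquad\text{if }u\notin U.$$
Since $h_u=a$ under $T\lambda$, we also have
$$(T\lambda)^U=\bar e_a\otimes(T\lambda)^{U\setminus u}\qquad\text{if }u\in U.$$
Pin $u$ to $a$ in $\pi$, and take $f=f^{u,\bar e_a}$. With Lemma 2, we get $|\nu^U|\le2\theta\pi_U$ for nonempty $U\ne\{u\}$ of size at most $b$. We also get $|\nu_u|\le\pi_u$, and $\|\nu_i-f_i\|\le2\theta$ for all $i$.

In Setting B, take $B(u)=V_\ell$. In Setting A, let $B(u)$ be the set of nodes at distance less than $\rho'$ from $u$. The remaining nodes are jointly independent of $h_S$, so $\nu_{V_\ell\setminus B(u)}=0$. All hypotheses of Lemma 4 now hold.

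Define the linear map $\psi_G(\phi)=((g_o)_*\Phi f^{u,\phi})_{u\in G}$. The ratio $\sum_{u\in G}P(B(u))/P(G)$ is at most $(2\rho')^2$ in Setting A and at most $s^k$ in Setting B. In both cases it is tame. Summing Lemma 4 over $u\in G$ gives
$$\|\sigma_G(z)-\psi_G(\bar e_{g(z)})\|\le0.001\,\Gamma_G.\tag{11}$$

**Distinct classes.** Let $\ell\le\ell_*$. Fix a sum-zero unit vector $\phi$, and put $Y_u=\Phi f^{u,\phi}$. Apply (8) to the fields $f^{u,\phi}/\sqrt{P(u)}\pm f^{u',\phi}/\sqrt{P(u')}$. Polarization gives
$$\langle Y_u,Y_{u'}\rangle=d^{-(k-\ell)}\sqrt{P(u)P(u')}\,\big(\mathbb 1[u=u']\pm\eta_1\big).$$
This Gram matrix, indexed by $G$, has trace $(1\pm\eta_1)d^{-(k-\ell)}P(G)$. Its operator norm is at most $d^{-(k-\ell)}(\max_{u\in G}P(u)+\eta_1P(G))$.

Apply (5) to the table $g_o$ and the vectors $c_z=(Y_u(z))_{u\in G}$, after normalizing them. By (6), $\kappa\le\sqrt{s/d}$. Also,
$$\omega\le\frac2r\Big(\frac{\max_{u\in G}P(u)}{P(G)}+\eta_1\Big).$$
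In Setting A, each node lies in at most $\lceil w/t\rceil^2\le s/2$ windows, so $\max_uP(u)/P(G)\le2^{-(k-\ell)}$. In both settings, the choices in Section 5.1 therefore give $\omega\le2/(C_0\Delta)+\eta_1$.

Use (4) with $x=O(\Delta)$. Take a union bound over the groups and over all vectors $\phi=\bar e_a\pm\bar e_{a'}$. There are at most $k$ groups in Setting A and at most $s^k$ in Setting B. For large $C_0$, except with probability $\delta/4$, all these vectors satisfy
$$\|\psi_G(\phi)\|^2=(1\pm0.005)\,\Gamma_G^2\,\|\phi\|^2.$$
By polarization,
$$\langle\psi_G(\bar e_a),\psi_G(\bar e_{a'})\rangle=\Gamma_G^2\big(\mathbb 1[a=a']-1/q\pm0.005\big).$$
Together with (11), this proves part 2. ∎

## Appendix B. Proofs of Theorems 2 and 3

Fix tables that satisfy Theorem 1. We define good events in terms of the *true* hidden values. This allows one sample to serve for all layers.

**Sampling.** Fix $S$ and $z$, and let $\alpha=\Pr[h_S=z]\ge\frac12(Kq)^{-s}$. Write
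$$\hat c_S(z)=\frac1N\sum_i\mathbb 1[h_S(x_i)=z](e_{y_i}-\mu_k)+\hat\alpha_S(z)(\mu_k-\bar y).$$
The summands are bounded, have mean $\alpha\sigma_S(z)$, and have second moment at most $2\alpha$. Apply (4) to this sum, to $\hat\alpha_S(z)$ and to $\bar y$. If $1\le x\le N\alpha$, then with probability at least $1-6e^{-x}$,
$$\|\hat c_S(z)/\alpha-\sigma_S(z)\|+|\hat\alpha_S(z)/\alpha-1|=O\big(\sqrt{x/(N\alpha)}\big).\tag{12}$$
In Setting A we need this for all windows, and take $x=O(\log(s^kq^s/\delta))$. In Setting B we need it for all $s$-sets, and take $x=O(s\Delta)$. These choices make the total failure probability at most $\delta/6$.

**Windows.** In Setting B, the bound on $N$ makes the error in (12) at most $0.001\,d^{-(k-1)/2}$. By Theorem 1, a window of layer $\ell$ has signatures of norm at least $0.69\,d^{-(k-\ell)/2}$. Any other set has signatures of norm at most $0.01\,d^{-(k-\ell)/2}$. So step 1 finds exactly the windows.

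**Tables.** Within a group, $\alpha$ is the same for all windows. In Setting A this follows from stationarity. Put $\hat c_G(z)=(\hat c_{W(u)}(z))_{u\in G}$.

The ratio $|G|/\Gamma_G^2$ is at most $2|V_1|(d/s)^{k-1}$ in Setting A and at most $2d^{k-1}$ in Setting B. So (12) and the bounds on $N$ give
$$\|\hat c_G(z)/\alpha-\sigma_G(z)\|\le0.001\,\Gamma_G .$$
Hence the vectors $\hat c_G(z)/(\alpha\Gamma_G)$ have inner products within $0.03$ of $\mathbb 1[g(z)=g(z')]$.

The readouts are independent of these vectors. By the Johnson–Lindenstrauss lemma and the choice of $D$, the readouts scaled by $D^{-1/2}$ change all these inner products by at most $0.05$, except with probability $\delta/6$. By (2), the trained vectors then have cosine above $0.8$ within a class and below $0.1$ across classes. So step 2 returns exactly the classes of $g$.

**Induction.** Layer $0$ is observed. Suppose that layer $\ell-1$ has been recovered up to renaming, with one common renaming of symbols per group. The statistics computed by the algorithm are then the true statistics under that renaming. So layer $\ell$ is recovered in the same sense.

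**Classifier.** Every pattern on $V_{\ell_*}$ has probability at least $\frac12(Kq)^{-m}$. Since $N\ge2(Kq)^m\log(6q^m/\delta)$, all patterns appear in the sample, except with probability $\delta/6$. The pattern determines the label, so the output equals $F$ everywhere.

The total failure probability is at most $\delta$. The running time is polynomial in $N$, $q^s$ and $s^{sk}$, and hence in $N$. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** Replace $M$ by $rM$ in the definition of tame. Fix a query $\chi$. For each label $y$, put
$$\xi_y=\big(\chi(\cdot,y)-\mathbb E_x\chi(x,y)\big)\mu_0 .$$
This measure has mass zero, and $|\xi_y|\le2\mu_0$. Apply Lemma 1 with $S=\emptyset$, $\gamma=s-1$ and $\gamma'=0$. It shows that $\nu=\sqrt d\,T\xi_y$ satisfies the hypotheses of Corollary 1 on layer $1$. Hence $\|T^k\xi_y\|\le q^{-\epsilon/8}\tau$ w.h.p., and
$$\Big|\mathbb E\chi(x,F(x))-\sum_y\mu_k(y)\,\mathbb E_x\chi(x,y)\Big|=\Big|\sum_y(T^k\xi_y)(y)\Big|\le rq^{-\epsilon/8}\tau\le\frac\tau2.\tag{13}$$

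Fix a $\tau/2$-net, in $\ell_1$, of the distributions on $[r]$. It can be taken of size $(O(1)/\tau)^r=e^{\text{tame}}$. The oracle picks the net point $\tilde\mu$ nearest to $\mu_k$ and answers $\sum_y\tilde\mu(y)\mathbb E_x\chi(x,y)$. If this answer is invalid, it answers truthfully instead.

Fix the algorithm's random bits. Each net point determines a sequence of queries and a final hypothesis $\hat F$, independently of the tables. Treat $\mathbb 1[\hat F(x)=y]$ as one more query. There are $e^{\text{tame}}$ queries in all, so w.h.p. (13) holds for every one of them.

On that event all the proposed answers are valid, and $\hat F$ has accuracy at most $\max_y\mu_k(y)+\tau/2$. By Lemma 2 and Hoeffding's inequality for $g_o$, w.h.p. $\max_y\mu_k(y)\le1/r+O(\sqrt p\,q^{-s/2})$. Since $s\ge3$ and $\tau\le s/d$, the accuracy is at most $1/r+1/q$. ∎

**Proof of Proposition 5.** Let $Y=e_{F(x)}-\frac1r\mathbf 1$, and let $Y=\sum_{A\subseteq V_0}Y_A$ be its orthogonal Efron–Stein decomposition. Obtain $x'$ from $x$ by resampling pixel $i$. Then
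$$\sum_{A\not\ni i}\|Y_A\|_{L^2}^2=\mathbb E\langle Y(x),Y(x')\rangle .$$

Follow one path from $i$ to $o$. The two inputs agree at $i$ with probability $1/q$. If they differ at one node of the path, they agree at the next hidden node with probability $1/q$ over its table. So the top windows agree with probability at most $k/q$. When they differ, the inner product has mean zero over $g_o$.

The displayed sum therefore has expectation at most $k/q$. Average over $i$. Each set with $|A|\le n/2$ omits at least half of the pixels, so $\mathbb E\sum_{|A|\le n/2}\|Y_A\|_{L^2}^2\le2k/q$. ∎
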